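# Two-Sample Bayesian Estimation of an Instrumental Regression in a Gaussian Design: the Size of the First-Stage Sample with and without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni estimate an instrumental regression φ in two steps. A first-stage parameter θ is drawn from its posterior given an auxiliary sample of size m. Then φ is drawn from a regularized posterior given θ and a main sample of size n. The main sample does not update θ. We ask how large m must be, and what changes if the update is allowed. We consider one regressor and one instrument, jointly normal, with Gaussian errors of known variance and a fixed centered squared exponential prior.

Without the update, the unregularized posterior is consistent at every bounded φ if and only if m is at least of order (log n)². The regularization parameter exp(−√m) gives consistency whenever m and n diverge, with rate (log n)^{−j/2} + m^{−1/2} if φ has j ≥ 2 bounded derivatives.

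With the update, that is, with the exact posterior, the threshold is an explicit power n^γ. If m ≥ n^{γ+ε}, the posterior is consistent at every bounded φ. If m ≤ n^{γ−ε}, it is inconsistent for θ whenever φ is nonzero, bounded and compactly supported. When θ is only a correlation, it is then inconsistent for φ as well, and we find its limit for a range of polynomial m.

**JEL codes:** C11, C14, C26.

**Keywords:** Instrumental Regression, Two-Sample Estimation, Cut Posterior, Tikhonov Regularization, Posterior Consistency.

## 1 Introduction

An instrumental regression is a function φ that solves $\mathbb E(Y-\varphi(Z)\mid W)=0$. To recover it, one must invert a conditional expectation operator that is usually unknown. Florens and Simoni ([5], Section 4.1; see also [6]) treat the case in which the law of $(Z,W)$ is normal with unknown parameter θ. As in two-sample linear estimation [2], they use $m$ observations of $(Z,W)$ and $n$ separate observations of $(Y,W)$. They compute a regularized Gaussian posterior for φ given θ, and average it over the posterior of θ given the first sample alone.

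This construction raises two questions. The error in θ is shown to be negligible by a Taylor expansion, which does not say how large $m$ must be. Moreover, the law of the main sample depends on θ, yet this information is discarded. In current terminology the result is a *cut posterior*. One might expect that, in a correctly specified model, restoring the feedback would reduce the need for first-stage data.

We show that the opposite happens. Take one regressor, one instrument, a fixed squared exponential prior and no regularization. The cut posterior is consistent at all bounded functions exactly when $m$ is at least of order $(\log n)^2$. The exact posterior of $(\theta,\varphi)$ needs $m\ge n^{\gamma-o(1)}$ along the sequence, even at smooth compactly supported functions. The exponent γ is explicit and is about 0.55 for the first stage and kernel simulated in [5]. The cause is that the main sample uses θ as a bandwidth. By overstating the strength of the instrument, the posterior shortens the length scale of the prior on the reduced form.

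With a known operator, Gaussian posteriors in severely ill-posed problems are studied in [1] and [11] for commuting prior and operator. With an estimated operator, the kernel theory of [14] and [3] allows a nonparametric first stage. It requires the first-stage error to be small relative to a power of the regularization parameter. Johannes [9] treats deconvolution with a nonparametrically estimated error law. Trabs [19] gives contraction rates for a joint posterior when the operator depends on a parameter observed with noise. Meister [13] shows that misspecifying the error law in a deconvolution can make the risk diverge. That effect underlies our first threshold.

Cut posteriors are usually motivated by misspecification of one module [8, 12, 16], although [15] uses them in a semiparametric model to combine different priors. Here both modules are correct, so the failure of the exact posterior is of the kind studied by Diaconis and Freedman [4]. The rigidity of a fixed squared exponential prior is documented in [22] and [10], and its adaptation through a random length scale in [21]. Our treatment of marginal likelihoods follows the numerator and denominator bounds of [7]. To our knowledge, neither threshold has been identified before.

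Section 2 describes the model. Section 3 studies the cut posterior and Section 4 the posterior with feedback. Section 5 evaluates the exponent and Section 6 concludes. The proofs are in the Appendix.

## 2 The Model

The first stage is $Z=a+bW+V$, where $V\sim\mathcal N(0,v)$ is independent of $W$. Its parameter is $\theta=(a,b,v)$, with $b\ne0$ and $v>0$. Compact sets of parameters are always subsets of this region. The conditional expectation operator is
$$(K_\theta\varphi)(w)=\mathbb E\,\varphi(a+bw+V).$$
A star marks a true value, and $g_*=K_{\theta_*}\varphi_*$ is the reduced form.

**Assumption 1** *We observe*
$$y_i=g_*(w_i)+\varepsilon_i\quad(i\le n),\qquad \tilde z_i=a_*+b_*\tilde w_i+\tilde v_i\quad(i\le m),$$
*together with the instruments. The variables $w_i,\tilde w_i\sim\mathcal N(0,1)$, $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $\tilde v_i\sim\mathcal N(0,v_*)$ are independent. The variance $\sigma^2$ is known, $\varphi_*$ is bounded and measurable, and $m=m_n\to\infty$.*

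We write $\|\cdot\|$ for the norm of $L^2(\mathcal N(a_*,\Sigma_*))$, where $\Sigma_*=b_*^2+v_*$ is the variance of $Z$. The norm of $L^2(\mathcal N(0,1))$ is $\|\cdot\|_W$, and its empirical version on the main sample is $\|\cdot\|_n$. The space $C^j$ consists of the functions whose derivatives of orders $0,\dots,j$ are continuous and bounded.

The prior μ of φ is independent of θ. It is the centered Gaussian process with covariance
$$\sigma^2\sigma_0\exp\{-(z-z')^2/(2\Lambda)\},$$
where $\sigma_0,\Lambda>0$ are fixed. Two functions of θ govern the analysis:
$$s=\frac{v}{b^2},\qquad L=\frac{\Lambda+2v}{b^2}.$$
The ratio $s$ measures the weakness of the instrument. We shall see that $L$ is the squared length scale of the prior on the reduced form. Note that $L>2s$.

Let Θ be the parameter set and $\rho_m$ the posterior of θ given the first-stage sample alone.

**Assumption 2**

*(i) There are $c,t_0>0$ and $M_m=\mathcal O_p(1)$ such that $\rho_m(|\theta-\theta_*|>t)\le M_me^{-cmt^2}$ for all $0<t\le t_0$.*

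*(ii) Under $\rho_m$, the distribution function of $\sqrt m(s-s_*)$ is uniformly within $o_p(1)$ of that of $\mathcal N(\delta_m,\varsigma^2)$, where $\varsigma>0$ and $\delta_m\Rightarrow\mathcal N(0,\varsigma^2)$.*

*(iii) For each nonempty relatively open $O\subset\Theta$ there is $C$ such that $\rho_m(O)\ge e^{-Cm}$ with probability tending to one. Some point of Θ has $L<L_*$.*

These are standard properties of parametric posteriors. Section 7.8 checks them in three cases:

- the *Normal–Wishart model* of [5];
- the same model with its prior truncated to a closed ball around $\theta_*$;
- the *correlation model*, in which $\theta=(0,r,1-r^2)$ and $r$ has a continuous positive prior density on an interval $[r_-,r_+]\subset(0,1)$ with $r_*$ in its interior.

Assumptions 1 and 2 are in force throughout.

## 3 Bayesian Analysis

Let $\alpha=\alpha_n\ge0$ be a deterministic regularization parameter tending to zero, and put
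$$\tau=\alpha+\frac1n,\qquad \ell=\log\frac1\tau,\qquad 
\mathcal L_\theta(\varphi)=\exp\Big\{-\frac{\|y-K_\theta\varphi\|_n^2-\|\varepsilon\|_n^2}{2\sigma^2\tau}\Big\}.$$
The term $\|\varepsilon\|_n^2$ cancels on normalization. The Gaussian measure $\mu^\theta\propto\mathcal L_\theta\,\mu$ is the regularized posterior of [5] given θ, up to the scaling of α. We compare
$$\mu^{\rm cut}(d\theta,d\varphi)=\mu^\theta(d\varphi)\rho_m(d\theta),\qquad 
\mu^{\rm full}(d\theta,d\varphi)\propto\mathcal L_\theta(\varphi)\,\mu(d\varphi)\rho_m(d\theta).$$
The first is the procedure of [5]. When $\alpha=0$ we have $\ell=\log n$, and the second is the exact posterior given both samples. A posterior is *consistent* for φ if the mass of every $\|\cdot\|$-ball around $\varphi_*$ tends to one in probability, and similarly for θ.

### 3.1 The Conditional Posterior

Let $p_t$ be the $\mathcal N(0,t)$ density and put $\chi(u)=\varphi(a+bu)$. Then $g=K_\theta\varphi=\chi*p_s$. Its prior covariance is
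$$\sigma^2A\exp\{-(w-w')^2/(2L)\},\qquad A=\sigma_0\sqrt{\Lambda/(\Lambda+2v)} .$$
The eigenfunctions of this kernel are known ([18], Section 4.3.1). With $H_k$ the monic Hermite polynomials for $\mathcal N(0,1)$, put
$$\omega=\sqrt{1+4/L},\qquad \beta=\frac{\omega-1}{\omega+1},\qquad e_k(w)=\frac{\omega^{1/4}}{\sqrt{k!}}H_k(\sqrt\omega\,w)\,e^{-(\omega-1)w^2/4}.$$
The $e_k$ form an orthonormal basis of $L^2(\mathcal N(0,1))$, and $f_k$ denotes the coefficients of $f$ in it. Under the prior, the $g_k$ are independent $\mathcal N(0,\sigma^2\lambda_k)$, where $\lambda_k=A(1-\beta)\beta^k$. Let Π multiply the $k$-th coefficient by $\pi_k=\lambda_k/(\lambda_k+\tau)$, and define
$$|f|_c^2=\sum_k\beta^{-ck}f_k^2 .$$

For $0<t<L/2$, put
$$q=\frac{2+t-\omega t}{2+t+\omega t}\in(\beta,1),\qquad 
\kappa(t,L)=\frac{\log q}{\log\beta}\in(0,1),\qquad 
S(t,L)=1+t+\frac{t(2+t)}{L-2t}. \tag{1}$$
The function κ is smooth, strictly increasing in $t$ and strictly decreasing in $L$.

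The prior covariance and $K_\theta^*K_\theta$ do not commute in $L^2(\mathcal N(a_*,\Sigma_*))$. The next lemma shows that the problem nevertheless becomes diagonal under a wider normal law.

**Lemma 1** *Let $0<t<L/2$ and $c_k=q^{-k/2}(\chi*p_t)_k$.*

*(i) For $\chi\in L^2(p_{S(t,L)})$, we have $\sum_kc_k^2=|\chi*p_t|_{\kappa(t,L)}^2=C_{t,L}\int\chi^2p_{S(t,L)}$, where $C_{t,L}$ is positive and continuous in $(t,L)$.*

*(ii) $\sum_k(1+k)^jc_k^2\le C\|\chi\|_{C^j}^2$, locally uniformly in $(t,L)$.*

*(iii) Let χ be bounded, compactly supported and not a.e. zero, and let $0<\epsilon<1$. Then there is $C$ such that, for all large $k_0$,*
$$\max_{(1-\epsilon)k_0\le k\le k_0}|c_k|\ge e^{-C\sqrt{k_0}}.$$

The second lemma controls the noise and the random design. Its uniformity matters because, under $\mu^{\rm full}$, the parameter θ depends on the main sample.

**Lemma 2** *Let $(L,A,c)$ range over a compact subset of $(0,\infty)^2\times(0,1)$. There is $\eta>0$ such that, with probability tending to one and for all $(L,A,c)$ at once, the regularized posterior of $g$ satisfies*
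$$\big(\mathbb E\big[\,|g-\Pi g_*|_c^2\ \big|\ \text{data}\big]\big)^{1/2}\le\tau^\eta\,(1+|\Pi g_*|_c).$$
*The same holds if the errors $\varepsilon_i$ are replaced by zero.*

**Proposition 1** *Each of the following holds with probability tending to one, for some $\eta>0$.*

*(i) For a given compact set $\Theta_0$, and all $\theta\in\Theta_0$,*
$$\int\|K_\theta\varphi-g_*\|_W\,d\mu^\theta\le\tau^\eta.$$

*(ii) For all θ in a fixed neighborhood $N$ of $\theta_*$, and all $\varphi_\circ\in C^j$ with $j\ge2$ given,*
$$\int\|\varphi-\varphi_*\|\,d\mu^\theta\le Ce^{C\ell(s-s_*)_+}\Big\{\tau^\eta+\|\varphi_*-\varphi_\circ\|_\dagger+\big(\ell^{-j/2}+|\theta-\theta_*|\big)\|\varphi_\circ\|_{C^j}\Big\}.$$
*Here $\|\cdot\|_\dagger$ is the $L^2$ norm under a fixed normal law.*

Only an understatement of the strength of the instrument is amplified, and the amplification involves $\ell=\log(1/\tau)$ rather than $1/\tau$. Taking $\theta=\theta_*$ and $\alpha=0$ shows that the ordinary posterior is consistent when the operator is known. The inconsistency asserted in Lemma 1 of [5] therefore does not occur in this design.

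### 3.2 Asymptotic Analysis

Let $\Phi(t)=\mathbb E[\varphi_*(Z)e^{itZ}]$ and $U_m=\rho_m(s\le s_*)$. By Assumption 2(ii), $U_m$ converges in law to the uniform distribution on $[0,1]$.

**Theorem 1**

*(i) If $\liminf m/\ell^2>0$, then $\int\|\varphi-\varphi_*\|\,d\mu^{\rm cut}\to0$ in probability. If moreover $\varphi_*\in C^j$ with $j\ge2$, this integral is $\mathcal O_p(\ell^{-j/2}+m^{-1/2})$.*

*(ii) Suppose that, for every $\epsilon>0$,*
$$\sup_{0\le t\le\epsilon\sqrt\ell}\ e^{\epsilon t^2/\sqrt m}\,|\Phi(t)|\to\infty. \tag{2}$$
*Then, for every $R>0$,*
$$\mu^{\rm cut}(\|\varphi-\varphi_*\|\le R)=U_m+o_p(1).$$

*(iii) If $\liminf m/\ell^2=0$, some bounded continuous $\varphi_*$ satisfies (2) along a subsequence. Hence $\mu^{\rm cut}$ is consistent at every bounded $\varphi_*$ if and only if $\liminf m/\ell^2>0$.*

Part (i) also bounds the error of the posterior mean, which is the estimator used in [5].

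In part (ii) the radius $R$ is arbitrary. Thus a uniformly distributed fraction of the mass converges to $\varphi_*$, and the rest escapes to infinity. For the indicator of a half-line, $|\Phi(t)|$ is of exact order $1/t$, so (2) holds when $m=o(\ell^2/\log^2\ell)$.

The theorem also says when regularization is needed. For consistency at all bounded functions, $\alpha=0$ suffices exactly when $m$ is at least of order $(\log n)^2$. One choice of α works in every case.

**Corollary 1** *Let $\alpha=e^{-\sqrt m}$. Whatever the relative growth of $m$ and $n$, the measure $\mu^{\rm cut}$ is consistent at every bounded $\varphi_*$. If $\varphi_*\in C^j$ with $j\ge2$, then*
$$\int\|\varphi-\varphi_*\|\,d\mu^{\rm cut}=\mathcal O_p\big((\log n)^{-j/2}+m^{-1/2}\big).$$
*When the intercept is unknown, no estimator has a faster rate uniformly over the unit ball of $C^j$ and a neighborhood of $\theta_*$.*

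In particular, $m=(\log n)^j$ first-stage observations give the rate that is optimal when the operator is known.

## 4 The Feedback Case

### 4.1 The Threshold

Under $\mu^{\rm full}$, the law of φ given θ is still $\mu^\theta$. The law of θ becomes proportional to $\mathcal Z(\theta)\rho_m(d\theta)$, where $\mathcal Z(\theta)=\int\mathcal L_\theta\,d\mu$. For $L>2s_*$ define
$$\gamma(L)=1-\kappa(s_*,L),\qquad\gamma_*=\gamma(L_*). \tag{3}$$
The function γ is continuous and increases strictly from 0 to 1. Call $\varphi_*$ *localized* if it is bounded, compactly supported and not a.e. zero. A localized function may be infinitely differentiable.

**Lemma 3** *Let $\Theta_0$ be compact and $L_0>2s_*$.*

*(i) $\inf\{\log\mathcal Z(\theta):\theta\in\Theta_0,\ L\le L_0\}\ge-\mathcal O_p(\tau^{-\gamma(L_0)})$.*

*(ii) If $\varphi_*$ is localized and $\gamma'<\gamma(L_0)$, then with probability tending to one,*
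$$\sup\{\log\mathcal Z(\theta):\theta\in\Theta_0,\ L\ge L_0\}\le-\tau^{-\gamma'}.$$

*(iii) For deterministic sets $O_n$, we have $\int_{O_n}\mathcal Z\,d\rho_m=\mathcal O_p(\rho_m(O_n))$.*

So the main sample rewards a fixed decrease of $L$ by an amount close to $\tau^{-\gamma_*}$ on the log scale. The first-stage sample penalizes it by an amount of order $m$.

**Theorem 2**

*(i) If $\liminf(\log m)/\ell>\gamma_*$, then $\mu^{\rm full}$ is consistent for θ and for φ.*

*(ii) If $\limsup(\log m)/\ell<\gamma_*$ and $\varphi_*$ is localized, then some neighborhood of $\theta_*$ has $\mu^{\rm full}$-mass tending to zero in probability.*

*(iii) Under the conditions of (ii), suppose also that Θ is compact and that $b^2+v<2\Sigma_*$ on Θ. Then some ball around $\varphi_*$ has $\mu^{\rm full}$-mass tending to zero in probability.*

Take $\alpha=0$ and $(\log n)^2\le m\le n^{\gamma_*-\epsilon}$. At every localized $\varphi_*$, the cut posterior is then consistent for $(\theta,\varphi)$ and the exact posterior is not.

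### 4.2 Unknown Correlation

In the correlation model $b^2+v=\Sigma_*=1$, so Theorem 2(iii) applies. We can also identify the wrong limit. Write $L_r=(\Lambda+2-2r^2)/r^2$, which decreases in $r$.

**Theorem 3** *In the correlation model, let $\varphi_*$ be localized. Suppose that $(\log m)/\ell\to\gamma(L_{r^\circ})$ for some $r^\circ\in(r_*,r_+)$ with $L_{r^\circ}>2s_*$. Then $\mu^{\rm full}$ concentrates, in probability, at $r=r^\circ$ and at the function*
$$\varphi^\circ(z)=\mathbb E\,\varphi_*\Big(\frac{r_*}{r^\circ}z+\sqrt{1-(r_*/r^\circ)^2}\;\xi\Big),\qquad\xi\sim\mathcal N(0,1).$$

The posterior overstates the strength of the instrument and returns a blurred structural function. This pair reproduces the reduced form exactly, so the fit to the main sample does not reveal the error.

## 5 Numerical Illustration

The following values are evaluations of (1) and (3), not simulations.

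The experiment in [5] has $b_*^2=0.026$, $v_*=0.0729$ and $\Lambda=1/2$, if its standardized first-stage index is taken as the single instrument. Then $\beta\approx0.0373$, $q\approx0.228$ and $\gamma_*\approx0.55$.

In the correlation model with $r_*=1/2$ and $\Lambda=1$, we have $\gamma_*\approx0.28$. Suppose that $\alpha=0$, that $\varphi_*$ is localized and that $r_+>0.55$. If $m$ grows like $n^{0.175}$, the exact posterior of $r$ converges to approximately $0.55$.

## 6 Conclusions

In this design, the decision in [5] to keep the two experiments separate reduces the required first-stage sample from a power of $n$ to $(\log n)^2$. Below that size, Tikhonov regularization of the posterior restores consistency.

The results concern a scalar Gaussian first stage and a fixed squared exponential prior. We do not decide the boundary case $(\log m)/\ell\to\gamma_*$. For the untruncated Normal–Wishart prior, the inconsistency below $\gamma_*$ is proved for θ, and hence for the pair $(\theta,\varphi)$, but not for φ alone.

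## 7 Appendix A

We use the following notation.

- $C$ and $c$ are positive constants that may change from line to line. As an index of $|\cdot|_c$, the letter $c$ keeps its meaning from Section 3.1.
- $P_n$ is the empirical measure of the main sample and $P$ is its expectation.
- $\chi_*(u)=\varphi_*(a_*+b_*u)$, so that $g_*=\chi_**p_{s_*}$.
- $T(x)=(1-x)/(1+x)$, so that $T(\beta)=1/\omega$.

We often use that, for $0\le x\le1$,
$$\pi_k\le(\lambda_k/\tau)^x,\qquad 1-\pi_k\le(\tau/\lambda_k)^x .$$

### 7.1 Proof of Lemma 1

We have $(\chi*p_t)_k=\int\chi\,\nu_k$, where $\nu_k=(e_kp_1)*p_t$. Put $h=2/(\omega+1)$. The generating function of the Hermite polynomials gives
$$\sum_k e_k(w)p_1(w)\frac{x^k}{\sqrt{k!}}=C\exp\Big\{-\frac{(w-h\sqrt\omega\,x)^2}{2h}+\frac{(h\omega-1)x^2}{2}\Big\}.$$
Convolution with $p_t$ replaces $2h$ by $2(h+t)$ in the denominator and changes the constant. Since $1-h\omega t/(h+t)=q$, we obtain
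$$\sum_k\nu_k(u)\frac{x^k}{\sqrt{k!}}=Ce^{-u^2/(2(h+t))}\exp\Big\{\sqrt q\,x\,du-\frac{qx^2}2\Big\},\qquad d^2=\frac{4\omega}{(2+t)^2-\omega^2t^2}.$$
Here $du$ is the product of $d$ and $u$. It follows that
$$c_k=C\int_{\mathbb R}\chi(u)\,e^{-u^2/(2(h+t))}\,\frac{H_k(du)}{\sqrt{k!}}\ \mathrm du. \tag{4}$$
So the $c_k$ are, up to a constant, the Hermite coefficients in $L^2(\mathcal N(0,d^{-2}))$ of
$$F(u)=\chi(u)\exp\Big\{\frac{d^2u^2}2-\frac{u^2}{2(h+t)}\Big\}.$$
Using $\omega^2=1+4/L$, we find
$$\frac2{h+t}-d^2=\frac{L-2t}{L(1+t)-t^2}=\frac1{S(t,L)}.$$
Parseval's identity now gives (i).

For (ii), $\sum_k(1+k)^jc_k^2$ is bounded by a multiple of the sum of the squared norms of $F,F',\dots,F^{(j)}$. Each squared norm is at most $\|\chi\|_{C^j}^2$ times the integral of a polynomial against $p_{S(t,L)}$.

For (iii), formula (4) gives $\sum_kc_kx^k/\sqrt{k!}=e^{-x^2/2}E(x)$. Here $E$ is the Laplace transform of a nonzero compactly supported function, so it is a nonzero entire function of exponential type.

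Let $I$ be the segment of points $iy$ with $y>0$ and $y^2/k_0\in[1-2\epsilon/3,\,1-\epsilon/3]$. Fix $x_0$ with $E(x_0)\ne0$, and consider the disc of radius $2\sqrt{k_0}$ slit along $I$. By scaling, the harmonic measure of $I$ seen from $x_0$ is bounded below for large $k_0$. On the disc, $|E|\le e^{C\sqrt{k_0}}$. The two-constants theorem ([17], Section 4.3) therefore gives
$$\max_I|E|\ge e^{-C\sqrt{k_0}}.$$
On the other hand,
$$|E(iy)|\le\sum_k|c_k|\,\big(e^{-y^2}y^{2k}/k!\big)^{1/2}.$$
For $iy\in I$, the terms with $k\notin[(1-\epsilon)k_0,k_0]$ contribute $O(e^{-ck_0})$, by Cauchy–Schwarz and the Poisson tail bounds. At most $k_0+1$ terms remain, which proves (iii). ∎

### 7.2 Proof of Lemma 2

Choose $c_0>0$ such that $c\in[c_0,1-c_0]$ on the compact set. Define
$$\Delta_{kl}=(P_n-P)(e_ke_l),\qquad \xi_k=(P_n-P)(ye_k).$$
These depend on $L$ but not on $A$. We have $\mathbb E\Delta_{kl}^2\le P(e_k^2e_l^2)/n$. Since $g_*$ is bounded, we also have $\mathbb E\xi_k^2\le C/n$.

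*Step 1: moments.* By Mehler's formula, for $0<x<1$,
$$\sum_kx^ke_k(w)^2=\Big(\frac\omega{1-x^2}\Big)^{1/2}\exp\Big\{\frac{(1-\omega T(x))w^2}2\Big\}.$$
Hence $\sum_{k,l}x^kx'^{\,l}P(e_k^2e_l^2)$ is finite when $T(x)+T(x')>T(\beta)$. This inequality holds when $xx'=\beta$, because
$$T(xx')=\frac{T(x)+T(x')}{1+T(x)T(x')}.$$
By compactness, it still holds for $x=\beta^{1-5\eta-c}$ and $x'=\beta^{c-\eta}$, for some $0<\eta\le c_0/8$. Put $\varpi_{kl}(c)=\beta^{(1-4\eta-c)k+cl}$. Then, uniformly in $L$ and in $c\in[c_0,1-c_0]$,
$$\sum_{k,l}(1+k+l)^2\,\varpi_{kl}(c)\,P(e_k^2e_l^2)\le C. \tag{5}$$

*Step 2: uniformity.* The functions $e_k\sqrt{p_1}$ are dilated Hermite functions, so
$$4\omega\,\partial_\omega e_k=\sqrt{k(k-1)}\,e_{k-2}-\sqrt{(k+1)(k+2)}\,e_{k+2}.$$
Thus $\partial_L\Delta_{kl}$ is a combination of $\Delta_{k\pm2,l}$ and $\Delta_{k,l\pm2}$ with coefficients $O(1+k+l)$. A similar statement holds for $\xi_k$.

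On a compact interval of values of $L$, apply the inequality $\sup f^2\le C\int(f^2+f'^2)$ to $f=\varpi_{kl}(c)^{1/2}\Delta_{kl}$ and to $f=\beta^{c_0k/4}\xi_k$. Each $\varpi_{kl}(c)$ is monotone in $c$, so only the two endpoints $c_0$ and $1-c_0$ need be considered. By (5),
$$\Xi_n=n\sup_{L,c}\Big\{\sum_{k,l}\varpi_{kl}(c)\Delta_{kl}^2+\sum_k\beta^{c_0k/2}\xi_k^2\Big\}$$
has bounded expectation.

*Step 3: the posterior.* We have $\pi_k^2\le C\tau^{4\eta-1}\beta^{(1-4\eta)k}$ and $n\tau\ge1$. Consider ΠΔ as an operator for the norm $|\cdot|_c$. Its squared Hilbert–Schmidt norm, and also $|\Pi\xi|_c^2$, are at most $C\tau^{4\eta}\Xi_n$. With probability tending to one this is at most $\tau^{3\eta}\le1/4$, and then $(I+\Pi\Delta)^{-1}$ has norm at most 2.

Let $\hat g$ and Ω be the posterior mean and covariance of the coefficients. The normal equations are
$$(I+\Pi\Delta)(\hat g-\Pi g_*)=\Pi\xi-\Pi\Delta\Pi g_*,\qquad (I+\Pi\Delta)\,\Omega=\sigma^2\tau\Pi .$$
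The first gives $|\hat g-\Pi g_*|_c\le2\tau^{3\eta/2}(1+|\Pi g_*|_c)$. The second gives
$$\Omega_{kk}\le2\sigma^2\tau\pi_k\le2\sigma^2\tau^{4\eta}\lambda_k^{1-4\eta},$$
so that $\sum_k\beta^{-ck}\Omega_{kk}\le C\tau^{4\eta}$. The lemma follows. The argument is unchanged when the errors are zero. ∎

### 7.3 Proof of Proposition 1

For (i), let $t=\min(s,s_*)$ and $c=\kappa(t,L)$. Then $g_*$ is the convolution of $p_t$ with a function bounded by $\sup|\varphi_*|$. Lemma 1(i) gives $|g_*|_c\le C$ on $\Theta_0$. By Lemma 2, the posterior mean of $\|g-\Pi g_*\|_W\le|g-\Pi g_*|_c$ is at most $C\tau^\eta$. Moreover,
$$\|g_*-\Pi g_*\|_W^2\le\sum_k(\tau/\lambda_k)^cg_{*k}^2\le C\tau^c.$$
Decreasing η gives (i).

For (ii), note that $b^2S(s,L)>b^2+v$. We can therefore choose a compact neighborhood $N$ of $\theta_*$, of radius at most $t_0$, on which
$$s_*<L/2,\qquad b^2S(s,L)>\Sigma_*,\qquad b^2+v<2\Sigma_*.$$
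Write $\kappa=\kappa(s,L)$. On any compact set where $b^2S(s,L)>\Sigma_*$, Lemma 1(i) gives
$$\|\varphi\|\le C\,|K_\theta\varphi|_\kappa . \tag{6}$$

Split the sum over $k$ at $\ell/(2\log(1/\beta))$. Below this point $1-\pi_k\le C\tau^{1/2}$, and above it we use Lemma 1(ii). On any compact set this gives
$$|(I-\Pi)(\chi*p_s)|_\kappa\le C\ell^{-j/2}\|\chi\|_{C^j}. \tag{7}$$

Let $\bar S$ bound $S(t,L)$ for $\theta\in N$ and $t$ between $s$ and $s_*$. Let $\|\chi\|_\dagger$ be the norm of $L^2(p_{\bar S})$, and transfer it to functions of $z$ through $z=a_*+b_*u$. For such $t$, put $x=(\kappa-\kappa(t,L))_+\le C(s-t)_+$. The bound $\pi_k^2\le(\lambda_k/\tau)^x$ and Lemma 1(i) give
$$|\Pi(\chi*p_t)|_\kappa\le Ce^{C\ell(s-t)_+}\|\chi\|_\dagger . \tag{8}$$

Now put $\chi_\circ(u)=\varphi_\circ(a_*+b_*u)$ and $\bar\varphi(z)=\chi_\circ((z-a)/b)$. Then $K_\theta\bar\varphi=\chi_\circ*p_s$ and
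$$\|\bar\varphi-\varphi_\circ\|\le C|\theta-\theta_*|\,\|\varphi_\circ\|_{C^j}.$$
By the heat equation,
$$K_\theta(\varphi-\bar\varphi)=(g-\Pi g_*)+\Pi\big((\chi_*-\chi_\circ)*p_{s_*}\big)+\frac12\int_s^{s_*}\Pi(\chi_\circ''*p_t)\,\mathrm dt-(I-\Pi)(\chi_\circ*p_s).$$
Bound the first term by Lemma 2 and (8), the next two by (8), and the last by (7). Inequality (6) then gives (ii). ∎

### 7.4 Proof of Theorem 1 and Corollary 1

*(i)* Since $\ell\le C\sqrt m$, Assumption 2(i) gives
$$\int_Ne^{C\ell(s-s_*)_+}\big(1+\sqrt m\,|\theta-\theta_*|\big)\,d\rho_m=\mathcal O_p(1).$$
By Proposition 1(ii), the contribution of $N$ to $\int\|\varphi-\varphi_*\|\,d\mu^{\rm cut}$ is at most
$$\mathcal O_p(1)\big\{\tau^\eta+\|\varphi_*-\varphi_\circ\|_\dagger+(\ell^{-j/2}+m^{-1/2})\|\varphi_\circ\|_{C^j}\big\},$$
where the first factor does not depend on $\varphi_\circ$.

For every θ, the mean of $\mu^\theta$ minimizes $\|y-K_\theta\varphi\|_n^2+\tau\|\varphi\|_{\mathcal H}^2$. Here $\mathcal H$ is the reproducing kernel space of the prior covariance divided by $\sigma^2$. The supremum norm of the mean is therefore at most $C\tau^{-1/2}\|y\|_n$. The posterior variance is at most the prior variance. So the complement of $N$ contributes $\mathcal O_p(\tau^{-1/2}e^{-cm})=o_p(m^{-1/2})$.

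For the rate, take $\varphi_\circ=\varphi_*$. For consistency, use the density of $C^2$ in the norm $\|\cdot\|_\dagger$.

*(ii)* By Assumption 2(i), it suffices to consider $|\theta-\theta_*|\le m^{-1/4}$. Among these θ, those with $s\le s_*$ satisfy $\mu^\theta(\|\varphi-\varphi_*\|\le R)\to1$ uniformly, by Proposition 1(ii).

By Assumption 2(ii), the set $\{0<s-s_*<\delta/\sqrt m\}$ has arbitrarily small mass when δ is small. It remains to treat $s-s_*\ge\delta/\sqrt m$.

Under θ, the variable $U=(Z-a)/b$ has variance $1+s$, and $W$ given $U$ is $\mathcal N(U/(1+s),\,s/(1+s))$. Hence
$$P\big(e^{ixW}K_\theta\varphi\big)=e^{-\frac{sx^2}{2(1+s)}}\int\chi(u)\,e^{\frac{ixu}{1+s}}\,p_{1+s}(u)\,\mathrm du .$$
Since $b^2+v<2\Sigma_*$ on $N$, Cauchy–Schwarz bounds the last integral by $C\|\varphi\|$. For $(\theta_*,\varphi_*)$ and $x=b_*(1+s_*)t$, its modulus is $|\Phi(t)|$. Comparing the two identities gives
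$$C\|\varphi\|\ge\exp\Big\{\frac{x^2}2\Big(\frac s{1+s}-\frac{s_*}{1+s_*}\Big)\Big\}|\Phi(t)|-e^{x^2/2}\,\|K_\theta\varphi-g_*\|_W .$$
By Proposition 1(i), the last norm is at most $\tau^{\eta/2}$ outside a set of $\mu^\theta$-mass $\tau^{\eta/2}$.

Choose ϵ so small that, for all $0\le t\le\epsilon\sqrt\ell$, we have $x^2\le\eta\ell$ and the first exponent is at least $\epsilon t^2/\sqrt m$. Outside the exceptional set we then have
$$C\|\varphi\|\ge e^{\epsilon t^2/\sqrt m}|\Phi(t)|-1.$$
By (2), $\mu^\theta(\|\varphi-\varphi_*\|\le R)\to0$ uniformly in these θ.

*(iii)* Choose a subsequence $n_i$ along which $\ell/\sqrt m\ge i^4$. Put $t_i=\sqrt{\ell_{n_i}}/i$ and
$$\varphi_*(z)=\sum_{i\ge1}2^{-i}\cos\big(t_i(z-a_*)\big).$$
All terms of $\mathbb E[\varphi_*(Z)e^{it(Z-a_*)}]$, obtained from this series, are positive. Hence $|\Phi(t_i)|\ge2^{-i-1}$. Along the subsequence, the supremum in (2) is eventually at least $e^{\epsilon i^2}2^{-i-1}$, which diverges.

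*The corollary.* With $\alpha=e^{-\sqrt m}$, we have $\ell=\min(\sqrt m,\log n)+O(1)$. Part (i) applies, and $m^{-j/4}\le m^{-1/2}$.

For the lower bound we use two pairs of hypotheses.

- Compare $\varphi=0$ with $\varphi=t^{-j}\cos(tz)$, where $t^2=(\log n)/v_*$. The reduced forms differ by at most $n^{-1/2}$.
- Compare $(a_*,\sin z)$ with $(a_*+m^{-1/2},\,\sin(z-m^{-1/2}))$. The main sample has the same law under both.

In each pair the Kullback–Leibler divergence of the data is bounded. The distances in $L^2([-1,1])$ are of orders $(\log n)^{-j/2}$ and $m^{-1/2}$. Le Cam's two-point bound gives the result. ∎

### 7.5 Proof of Lemma 3

For any pair $(L,A)$, let $G$ be the matrix with entries $n^{-1}Ae^{-(w_i-w_{i'})^2/(2L)}$. Put
$$M=\tau(\tau+G)^{-1},\qquad D=\langle y,My\rangle_n-\|\varepsilon\|_n^2 .$$
Gaussian integration gives
$$\log\mathcal Z=-\frac12\log\det(I+G/\tau)-\frac D{2\sigma^2\tau}.$$

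*Reduction to a fixed kernel.* The spectral density of the kernel is proportional to $A\sqrt L\,e^{-Lx^2/2}$. Hence $G$ increases in the matrix order when $L$ decreases and $A\sqrt L$ increases. The term $D$ decreases with $G$, and the determinant increases.

On $\Theta_0\cap\{L\ge L_0\}$, the term $D$ is therefore bounded below by its value at $(L_0,A_0)$, for a fixed large $A_0$. On $\Theta_0\cap\{L\le L_0\}$, it is bounded above by its value at $(L_0,A_1)$, for a fixed small $A_1$. On $\Theta_0$, the determinant lies between 1 and its value at another fixed pair.

*A fixed kernel.* The nonzero eigenvalues of $G$ are those of the matrix $(\sqrt{\lambda_k\lambda_l}\,P_ne_ke_l)_{k,l}$. By the inequalities of Hadamard and Jensen,
$$\mathbb E\operatorname{tr}(I-M)\le\mathbb E\log\det(I+G/\tau)\le\sum_k\log(1+\lambda_k/\tau)=O(\ell^2).$$
Now let $L=L_0$, and define
$$B=\frac1\tau\langle g_*,Mg_*\rangle_n=\min_f\Big\{\frac1\tau\|g_*-f\|_n^2+\sum_k\frac{f_k^2}{\lambda_k}\Big\}.$$
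We have $D=\tau B+2\langle g_*,M\varepsilon\rangle_n-\langle\varepsilon,(I-M)\varepsilon\rangle_n$. Given the design, the middle term is centered, with variance at most $4\sigma^2\tau B/n$. The last term has conditional mean $\sigma^2\operatorname{tr}(I-M)/n$. Since $n\tau\ge1$,
$$D/\tau=B+\mathcal O_p(\sqrt B+\ell^2). \tag{9}$$

Put $\kappa_0=\kappa(s_*,L_0)$, so that $|g_*|_{\kappa_0}<\infty$ by Lemma 1(i). Taking $f=\Pi g_*$ gives
$$\mathbb EB\le\sum_k\frac{g_{*k}^2}{\lambda_k+\tau}\le C\tau^{\kappa_0-1}|g_*|_{\kappa_0}^2=C\tau^{-\gamma(L_0)}.$$
With (9), this proves (i).

For (ii), the minimizer $\hat f$ is the posterior mean for noiseless data. Lemma 2 gives $|\hat f-\Pi g_*|_{\kappa_0}\le C\tau^\eta$ with probability tending to one.

Let $k_0=\lfloor\ell/\log(1/\beta)\rfloor$. By Lemma 1(iii), some $k\in[(1-\epsilon)k_0,k_0]$ satisfies
$$\beta^{-\kappa_0k/2}|g_{*k}|\ge e^{-C\sqrt\ell}.$$
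For this $k$, the factor $\pi_k$ is bounded away from zero. Since $\tau^\eta=o(e^{-C\sqrt\ell})$, we obtain
$$B\ge\frac{\hat f_k^2}{\lambda_k}\ge c\,\beta^{-(1-\kappa_0)k}e^{-2C\sqrt\ell}\ge\tau^{-(1-\epsilon)\gamma(L_0)+o(1)} .$$
As ϵ is arbitrary, (9) proves (ii).

For (iii), $\mathcal L_\theta(\varphi)$ is a likelihood ratio raised to the power $1/(n\tau)\le1$. Its expectation over the main sample is therefore at most one. Apply Fubini's theorem and Markov's inequality, conditionally on the first-stage sample. ∎

### 7.6 Proof of Theorem 2

*(i)* Choose $L_0>L_*$ with $\gamma(L_0)<\liminf(\log m)/\ell$. The set $N\cap\{L\le L_0\}$ has $\rho_m$-mass tending to one. By Lemma 3(i),
$$\int\mathcal Z\,d\rho_m\ge\exp\{-\mathcal O_p(\tau^{-\gamma(L_0)})\}.$$
By Lemma 3(iii) and Assumption 2(i), the integral over $\{|\theta-\theta_*|>1/\ell\}$ is $\mathcal O_p(e^{-cm/\ell^2})$. This is negligible, since $\tau^{-\gamma(L_0)}=o(m/\ell^2)$.

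So $\mu^{\rm full}(|\theta-\theta_*|\le1/\ell)\to1$. On this set, Proposition 1(ii) and the density of $C^2$ give consistency for φ, uniformly in θ.

*(ii)* By Assumption 2(iii), there are $L_1\in(2s_*,L_*)$ and a nonempty, relatively open, relatively compact set $O\subset\Theta$ on which $L\le L_1$. Lemma 3(i) gives
$$\int\mathcal Z\,d\rho_m\ge\exp\{-Cm-\mathcal O_p(\tau^{-\gamma(L_1)})\}.$$
Choose $L_0\in(L_1,L_*)$ and $\gamma'$ such that
$$\max\{\gamma(L_1),\ \limsup(\log m)/\ell\}<\gamma'<\gamma(L_0).$$
By Lemma 3(ii), for every compact $\Theta_0$,
$$\mu^{\rm full}(\theta\in\Theta_0,\ L\ge L_0)\to0. \tag{10}$$
With $\Theta_0=N$, this set is a neighborhood of $\theta_*$.

*(iii)* We first show that $K_\theta\varphi_*=g_*$ implies $L=L_*$. Put $\chi(u)=\varphi_*(a+bu)$, so that $\chi*p_s=\chi_**p_{s_*}$.

If $s\ne s_*$, cancel the common Gaussian factor in the Fourier transforms. One of the two nonzero compactly supported functions is then a Gaussian convolution of the other. It is therefore real analytic, which is impossible. So $s=s_*$ and $\chi=\chi_*$. Comparing the diameters of the supports gives $|b|=|b_*|$, and hence $L=L_*$.

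By continuity and compactness, there is $c>0$ such that
$$P|K_\theta\varphi_*-g_*|\ge c\quad\text{on }\Theta\cap\{L\le L_0\}.$$
Since $b^2+v<2\Sigma_*$ on Θ, Cauchy–Schwarz gives $P|K_\theta(\varphi-\varphi_*)|\le C\|\varphi-\varphi_*\|$. Thus, on $\Theta\cap\{L\le L_0\}$,
$$C\|\varphi-\varphi_*\|\ge c-\|K_\theta\varphi-g_*\|_W .$$
Proposition 1(i) and (10), both with $\Theta_0=\Theta$, complete the proof. ∎

### 7.7 Proof of Theorem 3

Let $J(r)$ be the Kullback–Leibler divergence from the true first stage to the one with correlation $r$. Then
$$J'(r)=\frac{(r-r_*)(1+r^2)}{(1-r^2)^2},$$
so $J$ increases strictly to the right of $r_*$. By the uniform law of large numbers, every nondegenerate interval $O\subset[r_-,r_+]$ satisfies
$$\log\rho_m(O)=-m\inf_OJ+o_p(m).$$

Fix a small $\epsilon>0$. On $[r^\circ+\epsilon/3,\ r^\circ+\epsilon/2]$, Lemma 3(i) gives $\log\mathcal Z\ge-o_p(m)$. Hence
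$$\log\int\mathcal Z\,d\rho_m\ge-mJ(r^\circ+\epsilon/2)-o_p(m).$$
By Lemma 3(iii), the logarithm of the integral over $\{r\ge r^\circ+\epsilon\}$ is at most $-mJ(r^\circ+\epsilon)+o_p(m)$. By Lemma 3(ii), the logarithm of the integral over $\{r\le r^\circ-\epsilon\}$ is at most $-m^{1+\delta}$ for some $\delta>0$, with probability tending to one. Both sets are negligible, so $r$ concentrates at $r^\circ$.

For $r$ near $r^\circ$ we have $s<s_*$. Therefore $g_*=\chi^r*p_s$, where $\chi^r=\chi_**p_{s_*-s}$ is uniformly bounded in $C^2$. Put $\varphi^r(z)=\chi^r(z/r)$. Inequalities (6) and (7), together with Lemma 2, give
$$\int\|\varphi-\varphi^r\|\,d\mu^\theta\to0,$$
uniformly for such $r$. The map $r\mapsto\varphi^r$ is continuous. Finally, $r_*^2(s_*-s)=1-r_*^2/r^2$ shows that $\varphi^{r^\circ}=\varphi^\circ$. ∎

### 7.8 Verification of Assumption 2

Under the Normal–Wishart prior, θ has a normal–inverse-gamma law and is independent of the parameters of the law of $W$. The instruments of the main sample therefore carry no information about θ.

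Let $\hat\theta$ be the maximum likelihood estimator. In all three models, with probability tending to one,
$$\rho_m(|\theta-\hat\theta|>t)\le Ce^{-cmt^2}\quad\text{for all }t\le t_0 .$$
In the Normal–Wishart model this follows from Chernoff bounds for the conjugate posterior. In the two compact models, the log-likelihood lies below its maximum by at least $cm|\theta-\hat\theta|^2$. The normalizing integral is at least $cm^{-d/2}$ times the maximum likelihood, where $d$ is the dimension of Θ. Integration gives the bound. Since $\hat\theta-\theta_*=\mathcal O_p(m^{-1/2})$, part (i) follows.

Part (ii) is the Bernstein–von Mises theorem ([20], Theorem 10.1) combined with the delta method. It applies because $s$ has a nonzero derivative at $\theta_*$ in each model.

For part (iii), every nonempty relatively open set contains a compact set of positive prior mass. On that set, the log-likelihood is within $Cm$ of its maximum with probability tending to one. Finally, increasing $|b|$ in the first two models, or $r$ in the third, decreases $L$. ∎

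## References

[1] Agapiou, S., Stuart, A.M. and Zhang, Y.-X. (2014), *Bayesian posterior contraction rates for linear severely ill-posed inverse problems*, Journal of Inverse and Ill-Posed Problems, **22**, 297–321.

[2] Angrist, J.D. and Krueger, A.B. (1992), *The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples*, Journal of the American Statistical Association, **87**, 328–336.

[3] Baquet, G. and Van Bever, G. (2026), *Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions*, arXiv:2611.21391.

[4] Diaconis, P. and Freedman, D. (1986), *On the consistency of Bayes estimates*, Annals of Statistics, **14**, 1–26.

[5] Florens, J.-P. and Simoni, A. (2008), *Nonparametric estimation of an instrumental regression: a Bayesian approach based on regularized posterior*, working paper, version of May 14.

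[6] Florens, J.-P. and Simoni, A. (2012), *Nonparametric estimation of an instrumental regression: a quasi-Bayesian approach based on regularized posterior*, Journal of Econometrics, **170**, 458–475.

[7] Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000), *Convergence rates of posterior distributions*, Annals of Statistics, **28**, 500–531.

[8] Jacob, P.E., Murray, L.M., Holmes, C.C. and Robert, C.P. (2017), *Better together? Statistical learning in models made of modules*, arXiv:1708.08719.

[9] Johannes, J. (2009), *Deconvolution with unknown error distribution*, Annals of Statistics, **37**, 2301–2323.

[10] Karvonen, T. and Oates, C.J. (2026), *Why not to use the Gaussian kernel*, arXiv:2608.26974.

[11] Knapik, B.T., van der Vaart, A.W. and van Zanten, J.H. (2013), *Bayesian recovery of the initial condition for the heat equation*, Communications in Statistics – Theory and Methods, **42**, 1294–1313.

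[12] Liu, F., Bayarri, M.J. and Berger, J.O. (2009), *Modularization in Bayesian analysis, with emphasis on analysis of computer models*, Bayesian Analysis, **4**, 119–150.

[13] Meister, A. (2004), *On the effect of misspecifying the error density in a deconvolution problem*, Canadian Journal of Statistics, **32**, 439–449.

[14] Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024), *Nonparametric instrumental regression via kernel methods is minimax optimal*, arXiv:2411.19653.

[15] Moss, D. and Rousseau, J. (2024), *Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models*, Electronic Journal of Statistics, **18**.

[16] Plummer, M. (2015), *Cuts in Bayesian graphical models*, Statistics and Computing, **25**, 37–43.

[17] Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

[18] Rasmussen, C.E. and Williams, C.K.I. (2006), *Gaussian Processes for Machine Learning*, MIT Press.

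[19] Trabs, M. (2018), *Bayesian inverse problems with unknown operators*, Inverse Problems, **34**, 085001.

[20] van der Vaart, A.W. (1998), *Asymptotic Statistics*, Cambridge University Press.

[21] van der Vaart, A.W. and van Zanten, J.H. (2009), *Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth*, Annals of Statistics, **37**, 2655–2675.

[22] van der Vaart, A.W. and van Zanten, J.H. (2011), *Information rates of nonparametric Gaussian process methods*, Journal of Machine Learning Research, **12**, 2095–2119.
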